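# A Short Proof of Rank-Selection Consistency for Supervised Orthogonal Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOLAR estimator of Das et al. (2026) fits shared latent factors to a high-dimensional matrix and an outcome, and chooses their number by a BIC-type penalty. Its principal guarantee is that this choice is consistent. We give a short, self-contained proof. Completing a square turns the objective into a function of the latent subspace alone. A subspace that is too large contains a pure-noise direction, and deleting that direction raises the objective. A subspace that is too small is orthogonal to a signal direction, and adding that direction raises the objective. The argument needs no best-approximation or singular-value perturbation theorem, uses three of the six original assumptions, and bounds the error probability by $e^{-(n+p)}$ for large $n$. We also show that the companion theorem on fixed-rank recovery is false as stated, and prove a corrected version.

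## 1. Introduction

A methylation study may record nearly a million CpG sites on about a thousand samples. Supervised factor models summarize such data through a few directions shared by the measurements and an outcome, so the interpretation of a fit depends on how many directions are kept. Das et al. (2026) introduced SOLAR (Supervised Orthogonal Low-rank Adaptive Regression) for this setting. Their theory culminates in their Theorem 2, which states that the penalized maximum a posteriori (MAP) estimator selects the true rank with probability tending to one.

Penalized rank selection has been studied in factor models (Bai and Ng, 2002) and in reduced-rank regression (Bunea et al., 2011; Bing and Wegkamp, 2019). The closest precedent is Proposition 1 and Theorem 2 of Bunea et al. (2011), which treat least squares with a penalty linear in the rank. They compute the optimum at each rank by a truncated singular value decomposition (SVD), express the selected rank as a count of singular values above a threshold, and locate those singular values by Weyl's inequality.

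For the SOLAR objective, the only proof we know is the original one, which also compares optima at different ranks. It has three components. First, underfitting is excluded by the Eckart–Young–Mirsky theorem and a uniform fluctuation bound. Second, overfitting of the matrix is controlled by a Gaussian operator-norm bound. Third, the outcome and prior terms are bounded separately. The fluctuation bound and the third component are asserted without derivation. They do require an argument: the weight $\tau^{-2}$ on the outcome diverges, and the prior term at the true parameter is of larger order than the penalty.

We keep only the operator-norm bound, which we prove in a few lines. One identity absorbs the outcome and both priors. After that, we never compute or estimate the optimum at any rank. We simply improve any fit of the wrong rank by changing one direction.

The ingredients are classical. Fitting a weighted combination of predictors and outcome is the idea of principal covariates regression (de Jong and Kiers, 1992). Absorbing a ridge penalty into a low-rank fit appears in Mukherjee and Zhu (2011), and our shrinkage factors are those in the block updates of Das et al. (2026). Placing the penalty between the noise and signal levels follows Bunea et al. (2011). The dimension count is the one behind the Courant–Fischer theorem (Horn and Johnson, 2012), applied here directly to the fitted subspace.

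Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses them. Supplementary Section A contains the assumptions and proofs. The whole proof of rank-selection consistency is in Sections A.2 and A.3.

## 2. Penalized MAP Estimation over Latent Subspaces

The data $X\in\mathbb R^{n\times p}$ and $w\in\mathbb R^n$ follow the model

$$
X=H_0D_0V_0^\top+E,\qquad w=H_0\beta_0+\varepsilon .
$$

Here $H_0$ and $V_0$ each have $q_0\ge1$ orthonormal columns, and $D_0=\operatorname{diag}(d_{01},\dots,d_{0q_0})$ has smallest diagonal entry $d_*>0$. The errors $E_{ij}\sim N(0,\sigma^2)$ and $\varepsilon_i\sim N(0,\tau^2)$ are mutually independent. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the orthogonal projector onto a subspace $S$.

**Penalized objective.** A fit of rank $q$ consists of matrices $H\in\mathbb R^{n\times q}$ and $V\in\mathbb R^{p\times q}$ with orthonormal columns, a diagonal matrix $D=\operatorname{diag}(d)$, and a vector $\beta\in\mathbb R^q$. With prior variances $\rho^2$ and $g^2$, its log-posterior is

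$$
\ell=-\frac{\|X-HDV^\top\|_F^2}{2\sigma^2}-\frac{\|w-H\beta\|^2}{2\tau^2}-\frac{\|d\|^2}{2\rho^2}-\frac{\|\beta\|^2}{2g^2}.
$$

SOLAR maximizes $J=\ell-\operatorname{pen}(q)$ over all fits with $1\le q\le q_{\max}$, where

$$
\operatorname{pen}(q)=\tfrac12\,\kappa(n,p)\log(np)\,\{q(n+p-2q)+2q\}.
$$

No fit has rank above $\min(n,p)$, so we call $q$ *admissible* if $1\le q\le\min(q_{\max},n,p)$. On the scale of $2J$, the price of the $k$th factor is

$$
t_k=2\operatorname{pen}(k)-2\operatorname{pen}(k-1)=\kappa(n,p)\log(np)\,(n+p-4k+4). \tag{1}
$$

**Augmented data matrix.** Define the shrinkage factors

$$
a=\frac{\rho^2}{\sigma^2+\rho^2},\qquad b=\frac{g^2}{\tau^2+g^2},
$$

and the $n\times(p+1)$ matrices

$$
Z=\Big[\tfrac{\sqrt a}{\sigma}X,\ \tfrac{\sqrt b}{\tau}w\Big],\qquad
N=\Big[\tfrac{\sqrt a}{\sigma}E,\ \tfrac{\sqrt b}{\tau}\varepsilon\Big].
$$

The model then reads

$$
Z=H_0\Big[\tfrac{\sqrt a}{\sigma}D_0V_0^\top,\ \tfrac{\sqrt b}{\tau}\beta_0\Big]+N. \tag{2}
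$$

The entries of $N$ are independent centered Gaussians with variance at most one, however small $\tau$ may be.

## 3. Theoretical Properties

As in Das et al. (2026), we let $n\to\infty$ with $\sigma,\rho,g>0$ fixed, while $p$, $\tau>0$ and the true parameters may depend on $n$. Their conditions (A1)–(A6) are listed in Section A.1. Rank selection uses only the last three: (A4) $\kappa(n,p)$ stays between two positive constants; (A5) $q_{\max}$ is fixed and at least $q_0$; and (A6) $d_*^2/\sigma^2$ is of larger order than $(n+p)\log(np)$.

The first result eliminates every parameter except the column space of $H$.

**Proposition 1 (Reduction to subspaces).** *Let $S\subseteq\mathbb R^n$ be a subspace of admissible dimension. Among fits with $\operatorname{col}(H)=S$,*

$$
\max\,2\ell=\|P_SZ\|_F^2-\frac{\|X\|_F^2}{\sigma^2}-\frac{\|w\|^2}{\tau^2}.
$$

*The maximum is attained exactly when $HDV^\top=aP_SX$ and $H\beta=bP_Sw$.*

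Thus a new unit direction $u$ earns $\|Z^\top u\|^2$ and costs $t_k$. Comparing these two numbers gives the main result, which contains Theorem 2 of Das et al. (2026).

**Theorem 1 (Rank-selection consistency).** *Assume (A4)–(A6). For all sufficiently large $n$, with probability at least $1-e^{-(n+p)}$, every maximizer of $J$ has rank $\hat q=q_0$. In particular, under (A1)–(A6),*

$$
\Pr(\hat q=q_0)\to1 .
$$

Our last result plays no part in rank selection. It concerns Theorem 1 of Das et al. (2026), which claims that under (A1)–(A5) the maximizer at rank $q_0$ consistently estimates $H_0H_0^\top$, $V_0V_0^\top$, $\beta_0$ and, in relative error, $D_0$. The claims about $V_0$ and $D_0$ both fail. A stronger signal and a rescaling repair them.

**Proposition 2 (Fixed-rank recovery).** *Let $(\hat H,\hat V,\hat D,\hat\beta)$ maximize $\ell$ at rank $q_0$, with the diagonal of $\hat D$ nonnegative and nonincreasing.*

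*(i) There is a sequence of models satisfying (A1)–(A5) in which, whatever the prior variances, the $(1,1)$ entry of $\hat V\hat V^\top-V_0V_0^\top$ does not tend to zero in probability.*

*(ii) If (A1)–(A5) hold and $d_*/\sqrt{n+p}\to\infty$, then*

$$
\|\hat H\hat H^\top-H_0H_0^\top\|_F+\|\hat V\hat V^\top-V_0V_0^\top\|_F+\frac{\|a^{-1}\hat D-D_0\|_F}{\|D_0\|_F}\xrightarrow{p}0 .
$$

*Hence $\|\hat D-D_0\|_F/\|D_0\|_F\xrightarrow{p}1-a>0$. If in addition $\|\beta_0\|^2+n\tau^2$ is bounded, then $\|\hat H\hat\beta-H_0\beta_0\|\xrightarrow{p}0$ and, for suitable signs of the fitted factors, $\|\hat\beta-\beta_0\|\xrightarrow{p}0$.*

## 4. Discussion

Equation (2) explains why supervision needs no separate analysis. The outcome is one more column whose mean lies in $\operatorname{col}(H_0)$. It contributes no signal outside that space and cannot weaken the signal inside it. Theorem 1 therefore requires no eigengap, no limit on the growth of $p$, and no condition on $\beta_0$ or $\tau$. The same proof allows $\sigma$, $\rho$ and $g$ to vary with $n$, provided (A6) holds with $ad_*^2$ in place of $d_*^2$.

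Like the original theorem, ours concerns the global maximizer of $J$ with given noise variances. It makes no claim about the annealing algorithm of Das et al. (2026) or about estimated variances. We have not optimized the constants.

---

# Supplementary Material

## A. Technical Assumptions and Detailed Proofs

### A.1 Regularity Conditions

The numbering is that of Das et al. (2026).

- **(A1)** The rank $q_0$ is fixed and $d_{01}>\dots>d_{0q_0}=d_*$. For some constants $\delta,c_D>0$, we have $d_*\ge(1+\delta)\sigma(\sqrt n+\sqrt p)$ for large $n$, and $d_{0k}-d_{0,k+1}\ge c_Dd_{0k}$ for $k<q_0$.
- **(A2)** $\|\beta_0\|$ is bounded away from zero, and $\tau^2\to0$.
- **(A3)** $\log p=o(n)$.
- **(A4)** $\kappa(n,p)=c_\kappa\{(\sqrt n+\sqrt p)^2/(n+p)\}^\zeta$ for constants $c_\kappa,\zeta>0$. We use only that $c_\kappa\le\kappa(n,p)\le2^\zeta c_\kappa$.
- **(A5)** $q_{\max}$ is fixed and $q_0\le q_{\max}$.
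- **(A6)** $d_*^2/\{\sigma^2(n+p)\log(np)\}\to\infty$.

### A.2 Proof of Proposition 1

Put $M=HDV^\top$ and $m=H\beta$, so that $\|d\|=\|M\|_F$ and $\|\beta\|=\|m\|$. The vector $m$ and the columns of $M$ lie in $S$. Conversely, every such pair $(M,m)$ comes from a fit with $\operatorname{col}(H)=S$. Indeed, let the columns of $B$ be an orthonormal basis of $S$, take a thin SVD $B^\top M=UDV^\top$ with $U$ square, and set $H=BU$ and $\beta=H^\top m$.

Since $M=P_SM$ and $\sigma^{-2}+\rho^{-2}=1/(a\sigma^2)$, completing the square gives

$$
\frac{\|X-M\|_F^2}{\sigma^2}+\frac{\|M\|_F^2}{\rho^2}
=\frac{\|X\|_F^2-a\|P_SX\|_F^2}{\sigma^2}+\frac{\|M-aP_SX\|_F^2}{a\sigma^2}.
$$

The same identity holds with $(w,m,\tau,g,b)$ in place of $(X,M,\sigma,\rho,a)$. The two left sides sum to $-2\ell$. This sum is therefore smallest exactly at $M=aP_SX$ and $m=bP_Sw$, where it equals $\|X\|_F^2/\sigma^2+\|w\|^2/\tau^2-\|P_SZ\|_F^2$. ∎

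### A.3 Proof of Theorem 1

**Noise level.** Put $r=6\sqrt{n+p}$. The standard net argument (Vershynin, 2018, Section 4.4), which we include for completeness, gives

$$
\Pr(\|N\|>r)\le e^{-(n+p)}. \tag{3}
$$

A maximal $\frac14$-separated subset of the unit sphere in $\mathbb R^k$ is a $\frac14$-net. It has at most $9^k$ points, because the open balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$. Fix such nets in $\mathbb R^n$ and $\mathbb R^{p+1}$. Moving unit vectors $x,y$ to their nearest net points changes $x^\top Ny$ by at most $\|N\|/2$, so $\|N\|\le2\max x^\top Ny$, the maximum being over the nets. Each $x^\top Ny$ is a centered Gaussian with variance at most one. Hence

$$
\Pr(\|N\|>r)\le 9^{n+p+1}e^{-r^2/8}\le\big(27e^{-9/2}\big)^{n+p}\le e^{-(n+p)} .
$$

From now on assume $\|N\|\le r$. By (1), (A4) and (A5), each $t_k$ has exact order $(n+p)\log(np)$. Since $\log(np)\to\infty$ and (A6) holds, for all large $n$,

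$$
r<\sqrt{t_k}<\frac{\sqrt a\,d_*}{\sigma}-r\qquad(1\le k\le q_{\max}). \tag{4}
$$

**Changing one direction.** By Proposition 1, the column space $S$ of $H$ at any maximizer of $J$ maximizes

$$
F(S)=\|P_SZ\|_F^2-2\operatorname{pen}(\dim S)
$$

over subspaces of admissible dimension. (Maximizers exist by compactness.) If $T$ has dimension $k-1$ and $u\perp T$ is a unit vector, Pythagoras' theorem gives

$$
F(T+\mathbb Ru)-F(T)=\|Z^\top u\|^2-t_k. \tag{5}
$$

*Suppose $\dim S>q_0$.* The $q_0$ linear equations $H_0^\top u=0$ have a unit solution $u\in S$. By (2),

$$
\|Z^\top u\|=\|N^\top u\|\le r .
$$

By (4) and (5), replacing $S$ with $S\cap u^\perp$ strictly increases $F$.

*Suppose $\dim S<q_0$.* Then $\operatorname{col}(H_0)$ contains a unit vector $u=H_0c$ orthogonal to $S$, and $\|c\|=1$. By (2),

$$
\|Z^\top u\|\ge\frac{\sqrt a}{\sigma}\|V_0D_0c\|-r\ge\frac{\sqrt a\,d_*}{\sigma}-r .
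$$

By (4) and (5), replacing $S$ with $S+\mathbb Ru$ strictly increases $F$.

Each replacement moves the dimension one step toward $q_0$, so the dimension stays admissible. Both cases contradict maximality, and therefore $\dim S=q_0$. ∎

### A.4 Proof of Proposition 2

**(i)** The example is an instance of the familiar inconsistency of principal components in high dimension (Johnstone and Lu, 2009). Take $q_0=1$, any unit vector $H_0$, and

$$
p=n^3,\qquad V_0=e_1,\qquad d_*=2\sigma(\sqrt n+\sqrt p),\qquad \beta_0=1,\qquad \tau^2=1/n .
$$

Then (A1)–(A3) hold, while (A4) and (A5) only specify the criterion. Write $X=[d_*H_0+E_1,\ \sigma G]$, where $E_1$ is the first column of $E$ and $G$ is an $n\times(p-1)$ standard Gaussian matrix. Summing the variances of the entries,

$$
\mathbb E\|GG^\top-(p-1)I\|_F^2=n(n+1)(p-1)=o(p^2).
$$

So, uniformly over unit vectors $h$, the last $p-1$ coordinates of $X^\top h$ have squared norm $\sigma^2p\{1+o_p(1)\}$. The square of the first coordinate is at most $(d_*+\|E_1\|)^2=\sigma^2p\{4+o_p(1)\}$. By Proposition 1, $\hat V=X^\top\hat H/\|X^\top\hat H\|$. Thus $(\hat V\hat V^\top)_{11}\le\frac45+o_p(1)$, whereas $(V_0V_0^\top)_{11}=1$.

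**(ii)** By (3) we may assume $\|N\|\le r$. Put $S=\operatorname{col}(\hat H)$, $P=P_S$ and $P_0=H_0H_0^\top$. For any unit vector $v\perp S$, the space $S+\mathbb Rv$ contains a unit vector $u$ with $H_0^\top u=0$. Adding $v$ and then deleting $u$ preserves the dimension, so it cannot increase $\|P_SZ\|_F^2$. Hence $\|Z^\top v\|\le\|Z^\top u\|\le r$, which shows that $\|(I-P)Z\|\le r$. Consequently

$$
\Delta:=PX-H_0D_0V_0^\top=E-(I-P)X
\quad\text{satisfies}\quad
\|\Delta\|\le\frac{2\sigma r}{\sqrt a}=o(d_*).
$$

By Proposition 1, $PX=\hat H\operatorname{diag}(s)\hat V^\top$ with $\operatorname{diag}(s)=a^{-1}\hat D$. What remains is a perturbation calculation in the manner of Wedin (1972). We have

$$
(I-P)H_0=-(I-P)\Delta V_0D_0^{-1}\to0,\qquad \|P-P_0\|_F^2=2\|(I-P)H_0\|_F^2 .
$$

This proves the claim for $\hat H$, and transposing proves it for $\hat V$. Weyl's inequality states that corresponding singular values of two matrices differ by at most the operator norm of their difference. It gives $|s_k-d_{0k}|\le\|\Delta\|$, and hence both claims about $\hat D$.

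Under the additional hypothesis, $\|w\|=O_p(1)$ and $b\to1$. Since $\hat H\hat\beta=bPw$,

$$
\|\hat H\hat\beta-H_0\beta_0\|\le\big(1-b+\|P-P_0\|\big)\|w\|+\|H_0^\top\varepsilon\|\xrightarrow{p}0 .
$$

Finally, let $\hat h_j,\hat v_j,h_k,v_k$ denote columns of $\hat H,\hat V,H_0,V_0$. Expanding $\Delta$ gives

$$
s_j\,h_k^\top\Delta\hat v_j+d_{0k}\,\hat h_j^\top\Delta v_k=(s_j^2-d_{0k}^2)\,\hat h_j^\top h_k,
$$

so $|s_j-d_{0k}|\,|\hat h_j^\top h_k|\le\|\Delta\|$. For $j\ne k$, (A1) gives $|s_j-d_{0k}|\ge c_Dd_*-\|\Delta\|$. The off-diagonal entries of $\hat H^\top H_0$ therefore tend to zero, while its column norms $\|Ph_k\|$ tend to one. After a choice of signs, $\hat H^\top H_0\to I$, and

$$
\hat\beta=\hat H^\top(\hat H\hat\beta)=\hat H^\top H_0\beta_0+o_p(1)=\beta_0+o_p(1). \qquad ∎
$$
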